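# A Random Transformer Computes Every Boolean Function under Some Binary Prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized transformers favor insensitive functions, which suggests that an untrained transformer cannot carry out a sensitive computation such as PARITY. We prove that it can. Take a softmax transformer with at least two layers, Gaussian weights and random positional encodings. With probability tending to one as the width grows, it has the following property: for every $n$ and every $f\colon\{0,1\}^n\to\{0,1\}$, there are bit strings $\mathbf u,\mathbf v$ such that the transformer accepts $\mathbf{uxv}$ exactly when $f(\mathbf x)=1$. One network of fixed size serves all $n$ and all $f$. No weight, embedding or real-valued prompt is tuned, the input is written once, and the answer takes one forward pass. Two layers are necessary. The result is asymptotic: on strings of length $N$ the margin is of order $N^{-2}$, and we give no upper bound on $N$.

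## 1 Introduction

Expressivity results describe what a transformer computes when its weights are set by hand. Much less is known about the weights one actually draws. For those, the prevailing picture is one of simplicity. PARITY is expressible (Chiang & Cholak, 2022), but random transformers have low sensitivity (Bhattamishra et al., 2023), and sensitive functions sit in sharp minima (Hahn & Rofin, 2024). Kövér et al. (2026) turned this into a statement about volume. When the width is large relative to the depth, the weights that recognize PARITY, or even FIRST, with a margin at all lengths form a null set. Zhu & Chiang (2026) computed related volumes for one-layer models.

These results leave open whether sensitive computations are absent from a typical transformer or merely not triggered by typical strings. There is a natural argument for absence. A single symbol moves the activations at other positions by $O(1/N)$ (Hahn, 2020). A short input inside a long context should therefore act linearly, and the network should compute at most a threshold function of it.

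We show that this argument fails completely. With high probability, a random transformer computes **every** Boolean function of a block of its input, once the surrounding bits are chosen correctly (Thm. 4.6). The fine adjustment that random weights lack can be supplied by the string.

The closest earlier theorems concern prompting. Wang et al. (2023), Petrov et al. (2024) and Nakada et al. (2025) construct weights that are universal under real-valued prompts. Qiu et al. (2025) use discrete prompts, with constructed weights and a chain of thought. Liu et al. (2026) program a fixed transformer through its embedding layer, and Dooley et al. (2026) obtain all symmetric functions by choosing positional encodings. For random weights, Zhong & Andreas (2024) find experimentally that training the embeddings can suffice, and Hsu & Lai (2026) prove universality under real-valued prompts. To our knowledge, no earlier universality theorem leaves every real number in the model untuned.

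| | Weights | Chosen for the target |
|---|---|---|
| Wang et al.; Petrov et al.; Nakada et al. | constructed | real vectors |
| Qiu et al. | constructed | tokens, followed by a chain of thought |
| Hsu & Lai | random | real vectors |
| **Thm. 4.6** | **random** | **bits, with one forward pass** |

We begin with one-layer transformers, which are never universal (§3). For deeper ones, we give a sufficient condition on the weights and prove that random weights meet it (§4). It follows that the simplicity bias cannot be described by any nontrivial class of functions closed under restrictions (§5).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm or the length of a string, $\mathbf 1$ for the all-ones vector, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$.

### 2.1 Boolean Functions and Prompts

A transformer $T$ maps bit strings to real logits and accepts when the logit is positive.

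**Definition 2.1.** A **prompt** is a pair $(\mathbf u,\mathbf v)$ of bit strings. It **computes** $f\colon\{0,1\}^n\to\{0,1\}$ if $(2f(\mathbf x)-1)\,T(\mathbf{uxv})>0$ for all $\mathbf x$. The transformer is **universal** if every Boolean function, of every arity, is computed by some prompt.

### 2.2 Transformers

We use the encoder of Kövér et al. (2026), with width $D$, $L$ layers, $H$ heads and layer-norm constant $\epsilon\ge0$. We let $N$ count all tokens, so a string consists of $N-1$ bits followed by EOS.

The symbol $\sigma$ with positional encoding $p$ gives the **token** $z_\sigma(p)=e(\sigma)+p$. Let $y_m^0$ be the token at position $m$, and put $B^{\ell h}=(K^{\ell h})^\top Q^{\ell h}$. Layer $\ell$ computes

$$M^{\ell h}(y)=\frac{\sum_m y_m^{\ell-1}\exp\big((y_m^{\ell-1})^\top B^{\ell h}y\big)}{\sum_m \exp\big((y_m^{\ell-1})^\top B^{\ell h}y\big)},\qquad a_m^\ell=W_1^\ell\sum_h V^{\ell h}M^{\ell h}(y_m^{\ell-1})+\phi_1^\ell,$$

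$$y_m^\ell=\mathrm{LN}\big(y_m^{\ell-1}+W_2^\ell\,\mathrm{ReLU}(a_m^\ell)+\phi_2^\ell\big).$$

Here $\mathrm{LN}(o)=\nu\,\Pi o$, with **normalizer** $\nu=(|\Pi o|^2/D+\epsilon)^{-1/2}$. The coordinates of $a_m^\ell$ are the **pre-activations**. The output is $T=w^\top y_N^L+\omega$.

### 2.3 Parameterization

The positional encodings $p_1,p_2,\dots$ are independent and uniform on the sphere
$$\mathbb S=\{p\in\mathbf 1^\perp:|p|^2=D\},\qquad d=\dim\mathbb S=D-2.$$
They are thus centered and normalized Gaussian vectors, a model of learned encodings before training.

We write $\theta$ for all other parameters, including the symbol embeddings. In the **Gaussian initialization**, their entries are independent centered Gaussians with the following variances:

- $1/D$ for $K,V,W_1,W_2$ and $w$;
- $1/D^2$ for $Q$, which absorbs the usual factor $1/\sqrt D$ in the attention scores;
- $1$ for the embeddings;
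- any fixed positive constant for the biases $\phi_1,\phi_2,\omega$.

### 2.4 Fields

Attention sees a string only through the empirical measure $\mu$ of its tokens, so it extends to arbitrary probability measures (Vuckovic et al., 2021). The **field** $F(\mu)$ is the tuple of functions
$$F^{\ell h}(y)=\int\big(1,y^{\ell-1}(z)\big)\exp\big(y^{\ell-1}(z)^\top B^{\ell h}y\big)\,d\mu(z).$$
These are the denominators and numerators of the $M^{\ell h}$. We regard fields as elements of the Banach space of bounded holomorphic functions, real at real points, on a fixed complex ball. Its radius is twice a bound on the norms of all activations.

Given any field $F$, we can run a single token $z$ through the network, reading the attention averages from $F$. Let $\Phi(z,F)$ be the resulting tuple of integrands, and let $\Psi(q,F)$ be the resulting logit of the token $z_{\mathrm{EOS}}(q)$. Then $F(\mu)$ solves
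$$F=\int\Phi(z,F)\,d\mu(z),\tag{1}$$
and $T=\Psi(p_N,F(\mu))$. The system is **triangular**: the layer-$\ell$ part of $\Phi$ involves only earlier layers of $F$.

Let $\mu_*$ be the law of $z_\sigma(p)$ for a fair bit $\sigma$ and uniform $p$. Its field $F_*=F(\mu_*)$ describes a very long random string.

## 3 Transformers with One Layer

For one layer, the intuition from §1 is essentially right. The argument below is in the spirit of Kozachinskiy et al. (2026).

**Proposition 3.1.** *For any one-layer transformer, with any positional encodings, prompts compute at most $2^{n^{O(1)}}$ functions of $n$ bits. In particular, it is not universal.*

*Proof.* Once the prompt is fixed, the numerators and denominators of the heads at EOS are affine in $\mathbf x$. Acceptance is a fixed semialgebraic condition on these numbers and the EOS token. So $f$ is determined by the signs of boundedly many polynomials of bounded degree in $\mathbf x$. The sign patterns of one such polynomial correspond to faces of an arrangement of $2^n$ hyperplanes in dimension $n^{O(1)}$. There are at most $2^{n^{O(1)}}$ of these. ∎

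## 4 Transformers with Two or More Layers

With a second layer, the ReLU units at *all* positions contribute to the output. Their number grows with the string, and a prompt can recruit them as gates.

**Almost all weights are regular.** A **branch** of the network is obtained by fixing, for each ReLU, whether it acts as zero or as the identity.

**Definition 4.1.** The parameters $\theta$ are **regular** if:

1. all normalizers of all tokens are finite at $F_*$;
2. for $\sigma\in\{0,1\}$, zero is a regular value of each branch of each pre-activation of $z_\sigma(p)$ at $F_*$, viewed as a function of $p$ where it is defined;
3. each $B^{1h}$ is a nondegenerate bilinear form on $\mathbf 1^\perp$.

**Lemma 4.2.** *Almost every $\theta$ is regular. For regular $\theta$, the following hold uniformly for $F$ near $F_*$.*

*(a) $\Phi$, $\Psi$ and the pre-activations are Lipschitz. The branches that occur are analytic, with bounded derivatives of each order.*

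*(b) If $r=\|F-\int\Phi(z,F)\,d\mu\|$ is small, then $\|F(\mu)-F\|=O(r)$.*

*(c) The tokens having a pre-activation in $[-t,t]$ have $\mu_*$-measure $O(t)$.*

The proof is in App. A.

**Three derivatives govern the construction.** Put $A_*=\int\partial_F\Phi(z,F_*)\,d\mu_*$. This operator is nilpotent by triangularity. Suppose no pre-activation of $z_{\mathrm{EOS}}(q)$ vanishes at $F_*$. Then the first-order response of the logit to a term added to (1) is given by the functional
$$\lambda_q=\partial_F\Psi(q,F_*)(I-A_*)^{-1}.$$
Flipping a bit from 0 to 1 at encoding $p$ adds $\Xi(p,F)/N$, where $\Xi(p,F)=\Phi(z_1(p),F)-\Phi(z_0(p),F)$.

Call $k\in\mathbb S$ a **kink** if exactly one pre-activation of the tokens $z_0(k),z_1(k)$ vanishes at $F_*$, and it is a first-layer pre-activation $a$ of $z_1(k)$. By regularity, the kinks near $k$ form an analytic hypersurface. Near $(z_1(k),F_*)$ we have
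$$\Phi(z,F)=\Phi_-(z,F)+\mathrm{ReLU}(a(z,F))\,\Gamma(z,F).\tag{2}$$
Here $\Phi_-$ is the branch with this unit off. The factor $\Gamma$ is analytic because the two branches agree on $\{a=0\}$. Define
$$g_q(p)=\lambda_q\,\Xi(p,F_*),\qquad \kappa(k,p)=\partial_Fa(z_1(k),F_*)\,\Xi(p,F_*),\qquad \gamma_q(k)=\lambda_q\,\Gamma(z_1(k),F_*).$$
The **influence** $g$ is the effect of a bit on the logit. The **coupling** $\kappa$ is the effect of a bit on the unit at a kink. The **gain** $\gamma$ is the effect of that unit on the logit.

**Definition 4.3.** A point $q\in\mathbb S$ is a **saddle** if:

1. $\Psi(q,F_*)=0$, no pre-activation of $z_{\mathrm{EOS}}(q)$ vanishes, and $\nabla_q\Psi(q,F_*)\ne0$;
2. there are kinks $k^+,k^-$ with $\gamma_q(k^+)>0>\gamma_q(k^-)$;
3. there is a path in $\mathbb S$ on which $\kappa(k^+,\cdot)\kappa(k^-,\cdot)>0$ and $g_q$ takes both signs.

Informally, the network is neither monotone, nor convex, nor concave at one point of its decision boundary. The definition does not mention $n$ or $f$.

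**One saddle gives every function.**

**Theorem 4.4.** *Let $D\ge5$, and let $\theta$ be regular with a saddle. Almost surely over the positional encodings, the following holds. For every $n$, every $f\colon\{0,1\}^n\to\mathbb R$ and every $\delta>0$, there is $R\ge1$ such that, for infinitely many $N$, some prompt of total length $N-1-n$ satisfies*
$$\Big|\frac{N^2}{R}\,T(\mathbf{uxv})-f(\mathbf x)\Big|\le\delta\qquad\text{for all }\mathbf x\in\{0,1\}^n.$$

A position within $O(1/N)$ of a kink contributes a ReLU of a linear form in $\mathbf x$, scaled by $N^{-2}$. Any finite pattern of such positions occurs in a random string with probability bounded below, and gains of both signs let these ReLUs interpolate $f$.

The difficulty is that the linear response to $\mathbf x$ is $N$ times larger. We place the input where the influence is nearly zero, and cancel what remains by editing $o(N)$ bits on both sides of other kinks. These edits change the *derivative* of the network while moving its field by only $o(1/N)$, so the gates stay in place. A final exchange of two bits sets the constant term. App. B gives the proof.

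**Random transformers have saddles.**

**Lemma 4.5.** *Fix $L\ge2$, $H\ge1$ and $\epsilon\ge0$. Under the Gaussian initialization, a saddle exists with probability tending to $1$ as $D\to\infty$.*

Residual connections keep orthogonal positions distinguishable up to the last layer. Its value matrix then assigns both signs to their influences and gains. See App. C.

**Random transformers are universal.** Applying Thm. 4.4 to $2f-1$ with $\delta=1/2$, together with Lemmata 4.2 and 4.5, gives our main result.

**Theorem 4.6.** *Fix $L\ge2$, $H\ge1$ and $\epsilon\ge0$. With probability tending to $1$ as $D\to\infty$, a transformer with Gaussian initialization is universal. Every Boolean function is then computed by prompts at infinitely many lengths $N$, with margin at least $\frac12N^{-2}$.*

## 5 Implications

All statements in this section hold on the event of Thm. 4.6.

**Corollary 5.1.** *For every $n$, some prompt computes PARITY on $n$ bits and some prompt computes FIRST. Every sensitivity profile of a Boolean function occurs as the profile of a restriction of the transformer.*

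**Corollary 5.2.** *Let $\mathcal C$ be a class of Boolean functions that is closed under fixing variables and omits at least one function. For infinitely many lengths, the function computed by the transformer is not in $\mathcal C$.*

This covers threshold functions, polynomial threshold functions of any fixed degree, unate functions, and ordered branching programs of any fixed width.

**Corollary 5.3.** *The language of the transformer is not regular. No one-layer transformer recognizes it, whatever its width, number of heads or positional encodings.*

*Proof.* An automaton with $s$ states yields at most $s2^s$ functions of $n$ bits under prompts. The second claim follows from Prop. 3.1. ∎

## 6 Discussion

**Is this compatible with the low-sensitivity bias?** Yes. Kövér et al. (2026) fix the strings before drawing the weights, and they require a constant margin. Our prompts depend on the weights, and our margin shrinks. For $\epsilon>0$ it must shrink, since each bit has influence $O(1/N)$. The bias describes typical strings, and it excludes no subfunction.

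**How long are the prompts?** Counting shows that most functions need length $\Omega(2^n)$. We prove no upper bound, and the lengths arising from the proof are far beyond practice. We do not know how short a prompt for PARITY can be.

**Which assumptions matter?** Two layers are necessary. So are positional encodings, without which only symmetric functions can occur. The proof uses the independence of the encodings and the corner of the ReLU. It does not cover sinusoidal encodings, smooth activations or causal masks.

**What about trained transformers?** Thm. 4.4 applies to any regular weights with a saddle, provided the encodings are drawn independently of them. It says nothing about which weights or prompts an optimizer will find.

## 7 Conclusion

A wide enough random transformer with two or more layers computes, with high probability, every Boolean function in some binary context. The computations whose weights have measure zero are therefore present, as restrictions, in a typical untrained network.

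## References

- Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93.
- Beck, J., Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Bhattamishra, S., Patel, A., Kanade, V., Blunsom, P. (2023). Simplicity bias in transformers and their ability to learn sparse Boolean functions. *ACL*.
- Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Chiang, D., Cholak, P. (2022). Overcoming a theoretical limitation of self-attention. *ACL*.
- Dooley, G., Yang, A., Zhu, Y. J., Chiang, D., Cholak, P., Pillay, A. (2026). VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
- Durrett, R. (2010). *Probability: Theory and Examples*. Cambridge University Press.
- Hahn, M. (2020). Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- Hahn, M., Rofin, M. (2024). Why are sensitive functions hard for transformers? *ACL*.
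- Hsu, A., Lai, R. (2026). Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
- Kolmogorov, A. N., Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Kövér, B., Butoi, A., Svete, A., Hahn, M., Cotterell, R. (2026). Understanding the parameter space geometry of transformers encoding Boolean functions. *ICML*. arXiv:2606.08768.
- Kozachinskiy, A., Steifer, T., Wałęga, P. (2026). Parity, sensitivity, and transformers. arXiv:2602.05896.
- Liu, J., Andoni, A., Hsu, D. (2026). Fixed universal transformers. arXiv:2605.31423.
- Nakada, R., Ji, W., Cai, T., Zou, J., Zhang, L. (2025). A theoretical framework for prompt engineering. arXiv:2503.20561.
- Petrov, A., Torr, P., Bibi, A. (2024). Prompting a pretrained transformer can be a universal approximator. *ICML*.
- Qiu, R., Xu, Z., Bao, W., Tong, H. (2025). Ask, and it shall be given: On the Turing completeness of prompting. *ICLR*.
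- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vuckovic, J., Baratin, A., Tachet des Combes, R. (2021). On the regularity of attention. arXiv:2102.05628.
- Wang, Y., Chauhan, J., Wang, W., Hsieh, C.-J. (2023). Universality and limitations of prompt tuning. arXiv:2305.18787.
- Zhong, Z., Andreas, J. (2024). Algorithmic capabilities of random transformers. *NeurIPS*.
- Zhu, Y. J., Chiang, D. (2026). Exact-solution volume and length generalization in transformers. arXiv:2610.07676.

## A Proof of Lem. 4.2

We check regularity layer by layer. The first $\ell$ layers of $F_*$ do not depend on $\phi_1^\ell$ or $\phi_2^\ell$.

A normalizer in layer $\ell$ is infinite only if $-\Pi\phi_2^\ell$ lies in the image of one of three Lipschitz maps $\mathbb S\to\mathbf 1^\perp$, one for each symbol. These images are null, since $\dim\mathbb S<D-1$. Each branch of a pre-activation is an analytic function plus its own bias, so condition 2 follows from Sard's theorem. Condition 3 says that a nonzero polynomial does not vanish.

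For (a), compactness keeps all denominators bounded away from zero for $F$ near $F_*$. Every operation other than ReLU is then analytic, and Cauchy's estimates bound the derivatives.

For (b), triangularity and (a) give
$$\|F(\mu)^\ell-F^\ell\|\le r+C\sum_{j<\ell}\|F(\mu)^j-F^j\|,$$
and we induct on $\ell$.

For (c), consider any token and any branch that occurs near it. On a neighborhood, and for $F$ near $F_*$, either the pre-activation or one of its partial derivatives is bounded away from zero. Finitely many such neighborhoods cover all tokens. ∎

## B Proof of Thm. 4.4

### B.1 Couplings have infinite rank

For a kink $k$, put $z=z_1(k)$. Let $r_h^\top$ be the row of $W_1^1V^{1h}$ belonging to its unit. Let $\alpha_h(z,\cdot)$ be the density, with respect to $\mu_*$, of the attention of head $h$ from $z$. Differentiating the attention average gives
$$\kappa(k,p)=\sum_h\sum_{\sigma\in\{0,1\}}(2\sigma-1)\,\alpha_h(z,z_\sigma(p))\;r_h^\top\big(z_\sigma(p)-M^{1h}(z)\big).\tag{3}$$
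Thus $\kappa(k,p)=\sum_h f_h(p)\exp(p^\top B^{1h}z)$, with each $f_h$ affine in $p$.

We use the theorem of Ax (1971): if $\psi_1,\dots,\psi_j\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\psi_1,\dots,\psi_j,e^{\psi_1},\dots,e^{\psi_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.

**Lemma B.1.** *Let $k$ be a kink, and let $p(t)$ be a nonconstant analytic arc in $\mathbb S$ with $\kappa(k,p(0))\neq0$. As $k'$ ranges over the kinks in any neighborhood of $k$, the functions $\kappa(k',p(\cdot))$ span an infinite-dimensional space.*

*Proof.* Suppose the span is finite-dimensional. Let $\mathbb K$ be the field of meromorphic germs at $0$ generated over $\mathbb C$ by this span, the coordinates of $p(t)$, and all their derivatives. It is countably generated and closed under differentiation. Let $\mathcal V$ be the real span of the coordinates of $p(t)-p(0)$, and put $\Lambda=\{\psi\in\mathcal V:e^\psi\in\mathbb K\}$.

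The group $\Lambda$ is countable. Otherwise, some finitely generated subfield containing $\mathcal V$ would contain $e^\psi$ for uncountably many $\psi$. Arbitrarily many of those are independent over $\mathbb Q$, contradicting Ax's theorem.

Exponentials from distinct cosets of $\Lambda$ are linearly independent over $\mathbb K$, by a classical argument. Divide a shortest relation by its first term, to get $1+\sum_i f_ie^{\psi_i}=0$ with $\psi_i\notin\Lambda$. Differentiation gives a shorter relation, so every $f_ie^{\psi_i}$ is constant. This forces $\psi_i\in\Lambda$, a contradiction.

For a kink $k'$, put $\psi_h(k')=(p(t)-p(0))^\top B^{1h}z_1(k')\in\mathcal V$. A sphere contains no segment. Hence the differences of points on the arc span at least two dimensions, and the differences of kinks near $k$ span a subspace of codimension at most one in $\mathbf 1^\perp$. Since $B^{1h}$ is nondegenerate, each analytic map $\psi_h$ is nonconstant on the hypersurface of kinks near $k$. Its fibers are therefore null.

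We can thus choose $k'$ with $\kappa(k',p(0))\ne0$ and $\psi_h(k')\notin\Lambda$ for all $h$. The function $\kappa(k',p(\cdot))$ lies in $\mathbb K$, and by (3) it is a $\mathbb K$-combination of exponentials from nonzero cosets. It must vanish, which is a contradiction. ∎

### B.2 Gates interpolate the target

**Lemma B.2.** *For every saddle $q_0$ and every $n$, there are distinct kinks $k^+,k^-,k_1,\dots,k_n$ and zeros $\bar p_1,\dots,\bar p_n$ of $g_{q_0}$ such that:*

1. *$\gamma_{q_0}(k^+)>0>\gamma_{q_0}(k^-)$;*
2. *$\kappa(k^\pm,\bar p_j)=\kappa^\pm t_j$, where $\kappa^\pm>0$ and the $2^n$ subset sums of the $t_j$ are distinct;*
3. *the matrix $\big(\gamma_{q_0}(k_i)\,\kappa(k_i,\bar p_j)\big)_{ij}$ is invertible.*

*Proof.* Take a connected open neighborhood of the path in Def. 4.3 on which $\kappa(k^+,\cdot)\kappa(k^-,\cdot)$ is bounded below by a positive constant. This property and the signs of the gains survive small movements of $k^\pm$.

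The zero set of $g_{q_0}$ is semianalytic and disconnects the neighborhood. A semianalytic set is a locally finite union of analytic manifolds (Bierstone & Milman, 1988), and manifolds of codimension at least two cannot disconnect. As $d-1\ge2$, the zero set contains an analytic surface $S$.

By Lem. B.1, we can move $k^-$ so that $\kappa(k^-,\cdot)$ is nonconstant on $S$. Take a regular level arc of this function, and move $k^+$ so that $\kappa(k^+,\cdot)$ is nonconstant on that arc. The two couplings are then local coordinates on $S$ near some point, at which they have the same sign. So $S$ contains an analytic arc $p(t)$ with $\kappa(k^\pm,p(t))=\kappa^\pm t$, for constants $\kappa^\pm>0$ and $t$ in an interval avoiding $0$.

By Lem. B.1 again, there are kinks $k_1,\dots,k_n$ near $k^+$, different from $k^\pm$, whose couplings are linearly independent on this arc. Then $\det(\kappa(k_i,p(t_j)))$ is a nonzero analytic function of $(t_1,\dots,t_n)$. Almost every choice of the $t_j$ works. ∎

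Fix $f$, a saddle $q_0$ and these data. Also fix a point $\bar p_0$ at which no pre-activation of $z_0(\bar p_0)$ or $z_1(\bar p_0)$ vanishes, and at which $g_{q_0}\neq0$ and $\nabla g_{q_0}\ne0$. Such a point exists by Lem. 4.2(c), since $g_{q_0}^2$ is Lipschitz and nonconstant.

We introduce a scale $R\ge1$ and a tolerance $\eta>0$. In the rest of this appendix, **$O(\cdot)$, $c$ and $C$ do not depend on $R$, $\eta$ or $N$.** Primed constants may depend on $R$ and $\eta$, and $N$ is always large in terms of both.

Put $t(\mathbf x)=\sum_jt_jx_j$. The $2^n$ ramps $\mathrm{ReLU}(t(\mathbf x)-b)$, with one $b$ just below each value of $t$, form a triangular basis of the functions on $\{0,1\}^n$. Expand $Rf$ in this basis. Round each positive coefficient to a multiple of $\gamma_{q_0}(k^+)\kappa^+$, and each negative one to a multiple of $\gamma_{q_0}(k^-)\kappa^-$. This gives types $k(s)\in\{k^+,k^-\}$ and offsets $b_s$, for $s=1,\dots,G$, such that
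$$\mathcal G(\mathbf x):=\sum_{s=1}^G\gamma_{q_0}(k(s))\,\mathrm{ReLU}\Big(b_s+\sum_j\kappa(k(s),\bar p_j)\,x_j\Big)=Rf(\mathbf x)+O(1).\tag{4}$$
We take $\eta\le1/(G+1)$, and small in terms of the fixed data.

Let $\Sigma(q_0,\eta)$ be the compact set of $q$ such that $|q-q_0|\le\eta$, $\Psi(q,F_*)=0$, and $g_q$ has a zero within $\eta$ of each of $\bar p_1,\dots,\bar p_n$.

**Proposition B.3.** *Suppose $\Sigma(q_0,\eta)$ has positive $(d-1)$-dimensional measure. Then, with positive probability, infinitely many $N$ admit a prompt of total length $N-1-n$ with $|\mathbf u|\ge N/2$ and*
$$|N^2T(\mathbf{uxv})-Rf(\mathbf x)|\le C\qquad\text{for all }\mathbf x.$$

We prove this in §§B.3–B.5.

### B.3 Random strings contain the gates

Let $\sigma_1,\sigma_2,\dots$ be independent fair bits. Let $\mu_N^q$ be the empirical measure of the tokens $z_{\sigma_m}(p_m)$, $m<N$, together with $z_{\mathrm{EOS}}(q)$. Put $F_N=F(\mu_N^{q_0})$. We define three events, all determined by the first $N-1$ positions.

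**(E1) Equidistribution.** Put $\rho=N^{-1/(4nd)}$, and partition $\mathbb S$ into cells of diameter at most $\rho$ and probability at least $c\rho^d$. The event requires two things:

- Each pair of a bit and a cell occurs its expected number of times, up to a factor $1\pm\rho$.
- Each $n$-tuple of cells occurs at $n$ consecutive positions beyond $N/2+1$, all carrying the bit 0.

Chernoff and union bounds show that (E1) has probability $1-o(1)$. By Lem. 4.2, it implies $F(\mu_N^q)=F_*+O(\rho)$ for all $q$.

**(E2) Fine adjustment.** Choose analytic coordinates near $\bar p_0$ with $\partial_1g_{q_0}(\bar p_0)=2$, and let $U_0$ be the cube of side $\eta$ centered there. Let $\mathcal X$ consist of the functions $\chi$ on $U_0$ with $\partial_1\chi\ge1$ and $C^{2d}$-norm at most a sufficiently large constant $C$. The event requires that, for all $\chi\in\mathcal X$ and $|\tau|\le\eta/4$, there are positions $m,m'$ with $\sigma_m=0$, $\sigma_{m'}=1$, encodings in $U_0$, and
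$$|\chi(p_m)-\chi(p_{m'})-\tau|\le4/N.$$

This event also has probability $1-o(1)$. Fix $\chi$ and $\tau$. On a thin tube around the first axis of $U_0$, every parallel segment is mapped by $\chi$ over a common interval $I$ of length $\eta/2$. So $\chi(p)$ has density at least $c'$ on $I$. There are $c'N$ disjoint intervals $I'$ of length $1/N$ with both $I'$ and $I'+\tau$ inside $I$.

For each such interval, with probability at least $c'$, a position carrying 1 hits $I'$ and a position carrying 0 hits $I'+\tau$. One position affects the number of successful intervals by at most two. By McDiarmid's inequality, none succeeds with probability at most $e^{-c'N}$.

Finally, $\mathcal X$ has a uniform $1/N$-net of size $e^{C'\sqrt N}$ (Kolmogorov & Tikhomirov, 1959). A union bound over this net and a $1/N$-net of values $\tau$ proves the claim.

**(E3) Gates.** There are $G$ distinct positions carrying the bit 1, called **gates**. The $s$-th has encoding within $\eta$ of $k(s)$, and its token $z^{(s)}$ satisfies
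$$|N\,a(z^{(s)},F_N)-b_s|\le\eta,$$
where $a$ is the pre-activation belonging to $k(s)$. Apart from the gate tokens, at most $C_1$ of the tokens $z_\sigma(p_m)$, with $\sigma\in\{0,1\}$ and $m<N$, have a pre-activation in $[-C_0/N,C_0/N]$ at $F_N$.

**Lemma B.4.** *For every $C_0$ there is $C_1$, independent of $R$ and $\eta$, such that (E3) has probability at least $c'>0$ for all large $N$.*

*Proof.* Let $Z_t$ count the tokens $z_\sigma(p_m)$ that have a pre-activation in $[-t/N,t/N]$ at $F_N$. Set $Z_t=0$ unless $\|F_N-F_*\|\le2\sqrt\rho$.

Replacing $j$ given positions by fixed tokens moves the field by $O(j/N)$ and makes it independent of those positions. By Lem. 4.2(c), all $j$ of them contribute to $Z_t$ with probability $O_{j,t}(N^{-j})$. Hence every moment of $Z_t$ is bounded in $N$. Choose $C_1$ so that the event
$$\mathcal A=\{Z_{C_0+1}\le C_1,\ \|F_N-F_*\|\le\sqrt\rho\}$$
has probability at least $1/2$.

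Take balls around $k^\pm$ of radius at most $\eta$. Make them so small that moving $G$ tokens within them changes every pre-activation function, through the field, by at most $\eta/(4N)$. Call a tuple of $G$ distinct positions *eligible* if they all carry 1 and the $s$-th lies in the ball around $k(s)$. With probability $1-o(1)$ there are at least $c'N^G$ eligible tuples. Therefore
$$\sum_{\text{tuples}}\Pr(\text{eligible and }\mathcal A)\ge c'N^G.\tag{5}$$

Fix a tuple, and condition on its eligibility and on all other positions. Suppose $\mathcal A$ holds for some placement of the tuple in the balls, and let $F^\circ$ be the field of that placement. Then every placement with $|Na(z^{(s)},F^\circ)-b_s|\le\eta/2$ for all $s$ witnesses (E3), and has $\|F_N-F_*\|\le2\sqrt\rho$. These placements have conditional probability at least $c'N^{-G}$, because each $a(\cdot,F^\circ)$ is Lipschitz and crosses zero in its ball.

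Let $X$ count the witnessing tuples, with $X=0$ unless $\|F_N-F_*\|\le2\sqrt\rho$. By (5), $\mathbb EX\ge c'$. Also $X\le Z_t^G$ for $t=1+\max_s|b_s|$, so $\mathbb EX^2\le C'$. Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c'$. ∎

Let $\mathcal E_N$ be the intersection of the three events. Then $\Pr(\mathcal E_N)\ge c'$ for large $N$.

### B.4 Suitable lengths occur infinitely often

Let $Y_N$ be the set of $q$ within $C\rho$ of $\Sigma(q_0,\eta)$ that satisfy
$$|\Psi(q,F(\mu_N^q))|\le\eta/(8N).\tag{6}$$
On $\mathcal E_N$, the function in (6) is Lipschitz and is within $O(\rho)$ of $\Psi(q,F_*)$, whose gradient near $q_0$ is nonzero. Fix a coordinate direction transverse to the zero set. Each line in this direction through $\Sigma(q_0,\eta)$ contains a nearby root, and hence a segment of $Y_N$ of length $c'/N$. So $Y_N$ has probability at least $c'/N$.

Since $p_N$ is independent of the earlier positions, the event $\mathcal E_N\cap\{p_N\in Y_N\}$ has conditional probability at least $c'\mathbb 1_{\mathcal E_N}/N$ given those positions. The bounded averages
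$$\frac1{\log j}\sum_{N\le j}\frac{\mathbb 1_{\mathcal E_N}}N$$
have expectations bounded below for large $j$. By the reverse Fatou lemma, $\sum_N\mathbb 1_{\mathcal E_N}/N$ diverges with positive probability.

Lévy's Borel–Cantelli lemma states that adapted events occur infinitely often almost surely on the set where their conditional probabilities have infinite sum (Durrett, 2010). Thus, with positive probability, $\mathcal E_N$ holds and $p_N\in Y_N$ for infinitely many $N$.

### B.5 Editing the string

Fix a large such $N$, and put $q=p_N$, $\mu=\mu_N^q$ and $F=F(\mu)$. Choose $q'\in\Sigma(q_0,\eta)$ within $O(\rho)$ of $q$. By (E1), there are $n$ consecutive positions beyond $N/2+1$, all carrying 0, whose encodings $\tilde p_j$ satisfy
$$|\tilde p_j-\bar p_j|\le2\eta,\qquad g_{q'}(\tilde p_j)=O(\rho).$$
These positions will hold the input. The edits below avoid them and the gates.

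Every field we meet will be within $O(1/N)$ of $F_N$, with a constant that does not depend on $C_0$ or $C_1$. We choose $C_0$ large in terms of this constant. Then, apart from the gates and at most $C_1$ exceptions, every token stays on a single branch throughout.

For an edited string with measure $\hat\mu$ and field $\hat F$, define
$$A(\hat\mu)=\int\partial_F\Phi(z,\hat F)\,d\hat\mu(z),\qquad\lambda(\hat\mu)=\partial_F\Psi(q,\hat F)\,(I-A(\hat\mu))^{-1}.$$
At the gates we differentiate $\Phi_-$ instead of $\Phi$. Elsewhere we use $\mathrm{ReLU}'(0)=0$.

We have $A(\mu)=A_*+O(\rho)$. Indeed, the cells on which some pre-activation is $O(\rho)$ have total mass $O(\rho)$ by Lem. 4.2(c), and on each other cell the integrand is Lipschitz. Consequently $\lambda(\mu)=\lambda_{q'}+O(\rho)$, and
$$\beta_j:=\lambda(\mu)\,\Xi(\tilde p_j,F)=O(\rho).\tag{7}$$

**Step 1: Cancelling the linear response.** Put $\zeta=\rho^{1/(2d)}$ and $r=8nd^2$, so that $\zeta^d=\sqrt\rho$ and $\zeta^r=1/N$. Near each $k_i$, take analytic coordinates $\xi$ whose first coordinate is the pre-activation $\xi_1=a(z_1(p),F)$. The other coordinates are fixed and vanish at $k_i$. Let $U_i=\{\|\xi\|_\infty\le\zeta\}$.

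To each position $m$ with $p_m\in U_i$, assign the sign $\varepsilon_m=1-2\sigma_m$ and a bounded vector $v_m$ with $n+1$ blocks:

- Block $i$ lists the monomials in $\xi/\zeta$ of degree at most $r$, and their products with $\mathrm{ReLU}(\xi_1/\zeta)$.
- The last block has the $n$ entries
$$\mathbb 1_{\xi_1>0}\cdot\lambda(\mu)\Gamma(z_1(p_m),F)\cdot\partial_Fa(z_1(p_m),F)\,\Xi(\tilde p_j,F).$$
- The other blocks are zero.

Up to $O(\eta)$, the last block is $\mathbb 1_{\xi_1>0}$ times row $i$ of the invertible matrix in Lem. B.2. On the unit cube, the monomials, their products with $\mathrm{ReLU}(\xi_1)$, and the step $\mathbb 1_{\xi_1>0}$ are linearly independent. So the coordinates of $v$ are linearly independent functions on the union of the rescaled boxes, uniformly in $N$ and $\eta$.

Since $\rho\ll\zeta$, event (E1) equidistributes both signs $\varepsilon_m$ within the boxes. Hence, for every unit vector $o$,
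$$\sum_m\max\big(0,\varepsilon_m\,o^\top v_m\big)\ge cN\zeta^d.$$
The left side is the support function of the convex set $\{\sum_ms_m\varepsilon_mv_m:0\le s_m\le1\}$. This set therefore contains the ball of radius $cN\sqrt\rho$ around zero. By (7), it contains the vector whose first $n$ blocks vanish and whose last block is $(-N\beta_j)_j$.

As in Beck & Fiala (1981), take an extreme solution $s$. Its number of fractional entries is at most the number of equations, which is $O(1)$. Round those entries to zero. Then drop $O(1)$ further positions to restore $\sum s_m\varepsilon_m=0$ in each box. Flip the positions with $s_m=1$, and call the result $\mu'$. All the equations still hold up to $O(1)$, and those for the constant monomials hold exactly.

Let $f_0,f_1$ have bounded derivatives. Taylor expansion gives, in each box,
$$\sum_{m\text{ flipped}}\varepsilon_m\big(f_0+\mathrm{ReLU}(\xi_1)f_1\big)(p_m)=O(\zeta)+O(N\zeta^{r+1})=O(\zeta).\tag{8}$$
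By (2), $\Xi(\cdot,F)$ has this form. Lem. 4.2(b) yields
$$F(\mu')=F+O(\zeta/N).\tag{9}$$

Differentiating (2) in $F$ gives terms covered by (8), plus the jump term $\mathbb 1_{\xi_1>0}\,\Gamma\,\partial_Fa$. Changing the field by $O(1/N)$ changes the integral defining $A$ by $O(1/N)$, because at most $C_1$ tokens other than the gates change branch. Thus
$$A(\mu')=A(\mu)+E+O(1/N),\qquad E=\frac1N\sum_{m\text{ flipped}}\varepsilon_m\mathbb 1_{\xi_1>0}\,\Gamma\,\partial_Fa.$$

The operator $E$ reads only the first layer of a field, and neither $E$ nor $A(\mu)$ writes to that layer. So $EA(\mu)=E^2=0$, and
$$(I-A(\mu)-E)^{-1}=(I-A(\mu))^{-1}(I+E).$$
Therefore $\lambda(\mu')=\lambda(\mu)(I+E)+O(1/N)$. The last block of equations now gives
$$\lambda(\mu')\,\Xi(\tilde p_j,F(\mu'))=O(1/N)\qquad(j=1,\dots,n).\tag{10}$$
Since $E=o(1)$, we also have $\lambda(\mu')=\lambda_{q_0}+O(\eta)$.

**The effect of a few flips.** Start from an edited string $\hat\mu$ with field $\hat F$, and flip at most $n+2$ bits other than gates. Let $\hat\Xi$ be the signed sum of the corresponding vectors $\Xi(p_m,\hat F)$. The field changes by $\Delta F=O(1/N)$, and the first layer of $\Delta F$ equals that of $\hat\Xi/N$. Put $a_s=a(z^{(s)},\hat F)$ and
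$$\Delta_s=\mathrm{ReLU}\big(Na_s+\partial_Fa(z^{(s)},\hat F)\,\hat\Xi\big)-\mathrm{ReLU}(Na_s).$$

Subtract the two instances of (1). Use Taylor's theorem at tokens that keep their branch, the Lipschitz bound at the $C_1$ exceptions, and (2) at the gates. This gives
$$\Delta F=A(\hat\mu)\Delta F+\frac{\hat\Xi}N+\frac1{N^2}\sum_s\Gamma(z^{(s)},\hat F)\,\Delta_s+O(N^{-2}).$$
The remainders at the gates total at most $C'N^{-3}$, so the displayed error is independent of $R$. Solving for $\Delta F$, the change in the logit satisfies
$$N^2\Delta T=N\lambda(\hat\mu)\hat\Xi+\sum_s\lambda(\hat\mu)\Gamma(z^{(s)},\hat F)\,\Delta_s+O(1).\tag{11}$$

**Step 2: Setting the constant term.** By (6) and (9), the logit $T'$ of $\mu'$ satisfies $|NT'|\le\eta/8+o(1)$. The function $\chi(p)=\lambda(\mu')\Xi(p,F(\mu'))$ is $C^1$-close to $g_{q_0}$ on $U_0$ and has bounded derivatives, so it belongs to $\mathcal X$. No position in $U_0$ has been edited or holds the input.

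Apply (E2) with $\tau=-NT'+Rf(\mathbf 0)/N$, and flip the two positions it provides. Call the result $\mu''$. Here $\hat\Xi=O(\eta)$, so the sum over gates in (11) is $O(G\eta)=O(1)$. The new logit satisfies
$$N^2T''=Rf(\mathbf 0)+O(1).\tag{12}$$
The field has moved by $O(\eta/N)$ and $\lambda$ by $O(1/N)$. Hence (10) also holds for $\mu''$.

**Step 3: Writing the input.** Let $\mathbf u$ and $\mathbf v$ be the parts of this string before and after the input positions. Apply (11) to the flips that write $\mathbf x$. The first term is $O(1)$ by (10). As $F(\mu'')=F_N+O(\eta/N)$, each gate satisfies
$$Na_s=b_s+O(\eta),\qquad \partial_Fa\;\hat\Xi=\sum_j\kappa(k(s),\bar p_j)x_j+O(\eta),\qquad\lambda(\mu'')\Gamma=\gamma_{q_0}(k(s))+O(\eta).$$
The sum over gates is therefore $\mathcal G(\mathbf x)-\mathcal G(\mathbf 0)+O(G\eta)$. With (4) and (12), we obtain
$$N^2T(\mathbf{uxv})=Rf(\mathbf x)+O(1).$$
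This proves Prop. B.3. ∎

### B.6 From positive probability to probability one

Fix $f$ and $\delta$. The saddles form a nonempty, relatively open subset of a hypersurface. For each saddle $q_0$, choose the data of §B.2, then $R\ge\max(1,C/\delta)$, and then $\eta$.

Consider the points $(q_0,\bar p_1,\dots,\bar p_n)\in\mathbb S^{n+1}$, each with its open ball of radius $\eta$. Countably many of these balls cover all of these points. So countably many sets $\Sigma(q_0,\eta)$ cover the saddles, and one of them has positive measure. Prop. B.3 applies to it.

The conclusion of Prop. B.3 is an event determined by the encodings alone. It is invariant under permutations of finitely many encodings: for large $N$ those positions lie in $\mathbf u$, and we can permute its bits accordingly. The Hewitt–Savage law states that such an event has probability 0 or 1 (Durrett, 2010). So it has probability 1.

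Intersecting over all $n$, all rational-valued $f$ and all rational $\delta>0$ proves Thm. 4.4. ∎

## C Proof of Lem. 4.5

Here $D\to\infty$, constants do not depend on $D$, and "whp" means with probability $1-o(1)$. We use two standard facts.

**(G1)** A $D\times D$ matrix with independent $\mathcal N(0,1/D)$ entries whp has norm at most 3, and has at least $0.9D$ singular values above an absolute positive constant.

**(G2)** Let $X_1,\dots,X_J$ be centered and jointly Gaussian, with $\mathbb EX_i^2\le C$ and $\mathbb E(X_i-X_j)^2\ge c$ for $i\ne j$. For fixed $t$, the probability that $\max_jX_j>t$ and $\min_jX_j<-t$ tends to 1 as $J\to\infty$, uniformly over such families. This follows from Sudakov's inequality and Gaussian concentration (Vershynin, 2018).

Fix $\delta>0$. We will choose an integer $J'$, then $\delta'>0$, then an integer $J$, and finally take $D$ large.

### C.1 The first layer has many kinks

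Write $B_h=B^{1h}$, $\Delta=e(1)-e(0)$ and $\bar e=(e(0)+e(1))/2$. The *initial data* are the embeddings and the first-layer parameters $K,Q,V,W_1,\phi_1$.

Let $C_2$ be a large constant depending only on $H$. For a suitable $C=C(\delta)$ and large $D$, the initial data satisfy the following with probability at least $1-\delta$.

1. The matrices $K,\sqrt DQ,V,W_1$ have norm at most 3, and $|\phi_1|\le C\sqrt D$.
2. The three embeddings and $\mathbf 1$ have Gram matrix $D(I+o(1))$. The vectors $\Pi B_h^\top\Delta$ have Gram matrix $2I+o(1)$. All scores $e(\sigma)^\top B_he(\sigma')$ are at most $C$ in absolute value.
3. Some unit, with bias $\phi$ and vectors $r_h$ as in (3), has $r_h^\top\Delta\ge C_2$ for all $h$ and $|\sum_hr_h^\top\bar e+\phi|\le1$.

For the third property, condition on the embeddings and the value matrices. The units are then independent. For each unit, the quantities involved form a Gaussian vector whose covariance whp approaches a nondegenerate limit. So each unit succeeds with probability bounded below. From now on we condition on initial data with these properties.

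Choose $\bar p_1,\dots,\bar p_{2J},\bar q_1,\dots,\bar q_{J'}\in\mathbb S$ in order. Each is orthogonal to the embeddings, to its predecessors, and to the images of all these under every $B_h$ and $B_h^\top$. The first $J$ depend only on the embeddings and the $B_h$. The others also depend on the $r_h$, and are orthogonal to them.

Under $\mu_*$ the symbol and the encoding are independent. Therefore
$$M^{1h}(z)=\bar e+\big(\pi_h(z)-\tfrac12\big)\Delta+\psi(B_hz),\qquad\pi_h(z)=\mathrm{sigmoid}(\Delta^\top B_hz),\tag{13}$$
where $\psi(\xi)$ is the mean of the uniform law on $\mathbb S$ tilted by $e^{p^\top\xi}$. That law is subgaussian with an absolute constant, and $|B_hz|\le20$ for all tokens. So $\psi$ and its derivative are bounded there by an absolute constant.

Choose $o_0,o_1$ of bounded norm in the span of the $\Pi B_h^\top\Delta$ such that $\Delta^\top B_h(e(1)+o_0)=0$ and $\Delta^\top B_ho_1=1$ for all $h$. For $j\le J$ and $|s|\le1$, put
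$$\bar p_j(s)=\sqrt{1-|o_0+so_1|^2/D}\;\bar p_j+o_0+so_1\in\mathbb S.$$
By (13), the chosen unit has pre-activation
$$\big(\mathrm{sigmoid}(s)-\tfrac12\big)\sum_hr_h^\top\Delta+O_H(1)$$
at $z_1(\bar p_j(s))$. For large $C_2$, this changes sign. Let $k_j$ be its first root.

Almost surely $k_j$ is a kink. It suffices to check this for each fixed choice of the unit. Every other unit has its own independent bias, so it does not vanish at $z_0(k_j)$ or $z_1(k_j)$. For the chosen unit, the difference between its values at $z_1(\bar p_j(s))$ and $z_0(\bar p_j(s))$ is analytic in $s$ and does not involve $\phi$. It is almost surely nonzero at $s=0$, since different exponential tilts have different means and $W_1^1,V^{1h}$ are independent of those means. The root avoids its finitely many zeros for almost every $\phi$.

Now let $p\in\mathbb S$ be orthogonal to all $r_h$. By (3) and (13), $\kappa(k_j,p)$ is a positive combination of the numbers
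$$2\pi_h(1-\pi_h)\,r_h^\top\Delta-(2\pi_h-1)\,r_h^\top\psi(B_hz_1(k_j)).$$
Here $\pi_h=\mathrm{sigmoid}(s)$ with $|s|\le1$, so these numbers are positive for large $C_2$. Thus all the couplings are positive on a connected subsphere containing $\bar p_{J+1},\dots,\bar p_{2J}$.

Conditions 2 and 3 of Def. 4.3 therefore hold at $q$ whenever each of the two families
$$\big(\sqrt D\,\gamma_q(k_j)\big)_{j\le J},\qquad\big(g_q(\bar p_j)\big)_{J<j\le2J}\tag{14}$$
contains both signs.

### C.2 Responses are bounded and remember their position

Fix $q\in\mathbb S$ in the span of the $\bar q_i$, such that no first-layer pre-activation of $z_{\mathrm{EOS}}(q)$ vanishes. Condition also on all later key matrices having norm at most 3, which holds whp.

We follow the EOS token, an independent token drawn from $\mu_*$, and the *marked* tokens. The marked tokens of index $j$ are $z_1(k_j)$ for $j\le J$, and $z_0(\bar p_j),z_1(\bar p_j)$ for $j>J$.

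Write $X=O_*(b)$ if each fixed moment of $|X|/b$ is bounded for large $D$. Moments are taken over the remaining weights and the random token. These bounds multiply, by Hölder's inequality. All of them will be uniform in $j$, $J$, $J'$ and $q$.

**Normalizers and attention.** The independent Gaussian bias $\phi_2^\ell$ gives $\nu=O_*(1)$, since shifting a centered Gaussian cannot increase the mass of a centered ball. Bounds on operator norms give $1/\nu=O_*(1)$. For each token we follow, whp $c\le\nu\le C$ and $c\sqrt D\le|y^\ell|\le\sqrt D$ for $\ell\ge1$.

Let $\alpha(y,y')$ be the density of the attention from $y$ to $y'$ with respect to $\mu_*$. In layers $\ell\ge2$, the scores are centered Gaussians of variance at most 9, given the earlier layers and $K$. Jensen's inequality, applied to the denominator, gives $\alpha^{\pm1}=O_*(1)$.

In the first layer, we only need the attention from EOS or the random token to $z_\sigma(\bar p_j)$. By our orthogonality conditions, its score is a bounded term plus a subgaussian one. The denominator is at least $\exp(\bar e^\top B_hz)$, whose exponent has the same form. So again $\alpha=O_*(1)$.

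**Responses.** The $j$-th number in (14) is the derivative $\dot T_j$ of the logit when a small multiple of $\sqrt D\,\Gamma(z_1(k_j),F_*)$, or of $\Xi(\bar p_j,F_*)$, is added to (1). Dots denote the resulting derivatives. They start from $\dot y^0=0$ and satisfy, in each layer and head,
$$\dot M=S_j+\int\alpha(y,y')\Big[\dot y'+\big(\dot y'^\top By+y'^\top B\dot y\big)(y'-M)\Big]d\mu_*,\tag{15}$$
$$\dot y^\ell=\nu\Big(\Pi\dot o-\frac{y^\ell(y^\ell)^\top\dot o}D\Big),\qquad\dot o=\dot y^{\ell-1}+W_2^\ell\,\mathrm{diag}(\mathbb 1_{a^\ell>0})\,W_1^\ell\sum_hV^{\ell h}\dot M^{\ell h}.\tag{16}$$
In (15), $y$ is the query's activation and $y'$ is the key's, both in the preceding layer.

For $j>J$, let $y_0,y_1$ be the activations of the two marked tokens. The source term is
$$S_j=\alpha(y,y_1)(y_1-M)-\alpha(y,y_0)(y_0-M).$$
For $j\le J$, let $y_1$ be the activation of the marked token. The source is zero in the first layer, and afterwards it is
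$$S_j=\alpha(y,y_1)\big[v+(v^\top By)(y_1-M)\big].$$
Here $v$ is $\sqrt D$ times the derivative of $y_1$ with respect to the output of the chosen unit, at fixed field. It starts from (16) with $\dot o$ equal to $\sqrt D$ times a column of $W_2^1$. It then follows (15) and (16) with $S_j=0$ and $\dot y'=0$.

For $\ell\ge2$, given the earlier layers and $K$, the scalars $\dot y'^\top By$ and $y'^\top B\dot y$ are Gaussian. Their standard deviations are at most $3|\dot y'|/\sqrt D$ and $3|\dot y|/\sqrt D$. As $|y'-M|\le2\sqrt D$, induction on the layer gives
$$\dot M,\ \dot y,\ v=O_*(\sqrt D),\qquad\dot T_j=O_*(1).\tag{17}$$
The same induction applies when $q$ moves at speed $\sqrt D$ in the span of the $\bar q_i$. Its first step follows from (13), because $\pi_h$ stays constant. So the derivative of $\Psi(q,F_*)$ along such a path is $O_*(1)$.

**Test vectors.** Let $\xi\in\mathbf 1^\perp$ have size $O_*(\sqrt D)$ and be determined before $W_2^\ell$ and $\phi_2^\ell$ are drawn. Averaging over these two parameters gives
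$$\xi^\top y^\ell=\nu\,\xi^\top y^{\ell-1}+O_*(\sqrt D),\qquad\xi^\top\dot y^\ell=\nu\,\xi^\top\dot y^{\ell-1}+O_*(1)\,\xi^\top y^\ell+O_*(\sqrt D).\tag{18}$$
The second relation also holds for $v$. Write $\bar\nu$ for the product of a token's normalizers so far. We draw three consequences.

**(T1)** For a marked token of index $i$, we have $\bar p_i^\top y^\ell=\bar\nu D+O_*(\sqrt D)$. For every other token we follow, the inner products of $\bar p_i$ with $y^\ell$, $\dot y^\ell$ and $v$ are $O_*(\sqrt D)$.

**(T2)** For $j>J$, whp $|y_1-y_0|\ge c\sqrt D$. To see this, take $\xi=\Pi e(1)$.

**(T3)** For $j\le J$, whp $|v|\ge c\sqrt D$. Here take $\xi=\Pi\dot o$, with $\dot o$ the scaled column that starts the recursion. The unit outputs zero at the kink, so the token's first-layer activation is independent of this column. Thus in the first layer $\xi^\top y_1=O_*(\sqrt D)$ and $\xi^\top v=\nu|\xi|^2+O_*(\sqrt D)$. Relation (18) carries both estimates through the later layers.

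### C.3 Both signs occur

Let $M$ be the attention average of the first head of layer $L$ at EOS, and let $\dot M_j$ be its $j$-th response. By (15), (17) and (T1),
$$\bar p_i^\top\dot M_j=O_*(\sqrt D)\qquad(i\ne j),\tag{19}$$
while
$$\frac{\bar p_j^\top\dot M_j}D=O_*(D^{-1/2})+\begin{cases}\alpha(y,y_1)\big(\bar p_j^\top v/D+\bar\nu_1\,v^\top By\big),&j\le J,\\[2pt] \alpha(y,y_0)\big(\bar\nu_1e^{(y_1-y_0)^\top By}-\bar\nu_0\big),&j>J.\end{cases}\tag{20}$$

Given the earlier layers and $K$, the scalars $v^\top By$ and $(y_1-y_0)^\top By$ are Gaussian. Their variances are whp bounded below, by (T2), (T3) and the independence of $K$ from those vectors. Since $1/\alpha=O_*(1)$, there is $c=c(\delta')>0$ such that $|\bar p_j^\top\dot M_j|\ge cD$ with probability at least $1-\delta'/2$.

Let $V=V^{L1}$, and let $\dot M_j^\perp$ be the projection of $\dot M_j$ onto $M^\perp$. The forward pass at EOS uses $V$ only through $VM$. Condition on everything except the restriction of $V$ to $M^\perp$. Then
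$$\dot T_j=t_j+b^\top V\dot M_j^\perp,\tag{21}$$
where $t_j$ is fixed, and so is $b$, the gradient of the logit with respect to the sum of the last layer's head outputs. The last terms in (21) are centered and jointly Gaussian, with covariances $|b|^2(\dot M_i^\perp)^\top\dot M_j^\perp/D$.

We have $b=O_*(1)$, and we claim that whp $c\le|b|\le C$. The vector $b^\top$ is $w^\top$ times a product of four matrices: the layer-norm Jacobian, $W_2^L$, $\mathrm{diag}(\mathbb 1_{a^L>0})$ and $W_1^L$. Whp their norms are bounded, and they have at least $D-2$, $0.9D$, $0.4D$ and $0.9D$ singular values bounded below. The product thus has at least $0.1D$ singular values bounded below. The claim follows because $w$ is an independent Gaussian. By (17) and (21), also $t_j=O_*(1)$.

Call $j$ *good* if $|t_j|\le C$, $|\dot M_j|\le C\sqrt D$ and $|\bar p_j^\top\dot M_j|\ge cD$. With constants depending on $\delta'$ but not on $J$, each $j$ is good with probability at least $1-\delta'$. By Markov's inequality, at least half of each family in (14) is good with probability at least $1-4\delta'$.

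By (19), the good vectors $\dot M_j$ are whp at pairwise distance at least $c\sqrt D/2$. Divide the range of their components along $M$ into intervals of length $c\sqrt D/4$, and keep the most populated interval in each family. A fixed positive fraction of the indices remains. Within each family, the remaining $\dot M_j^\perp$ are at pairwise distance at least $c\sqrt D/4$.

Now apply (G2) to (21). For large $J$, and then large $D$, both families in (14) contain both signs with probability at least $1-6\delta'$. This bound is uniform in $q$.

### C.4 A saddle lies on the decision boundary

Join $\bar q_1,\dots,\bar q_{J'}$ by quarter circles, traversed at speed $\sqrt D$. Call this path $q(t)$, and put $\Psi(t)=\Psi(q(t),F_*)$.

By (18) with $\xi=\bar q_i$, the final activations of the tokens $z_{\mathrm{EOS}}(\bar q_i)$ are whp at pairwise distance at least $c\sqrt D$. Apply (G2) to their inner products with $w$, and note that $\omega$ is bounded in probability. For large $J'$, the function $\Psi(t)$ takes both signs, and so has a root, with probability at least $1-\delta$.

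Call $t$ *bad* if a pre-activation of EOS vanishes, if $\Psi'(t)$ is zero or undefined, or if one of the families in (14) misses a sign. For almost every $t$, the first possibility has probability zero, because the biases are continuous. The bad set and the Lipschitz function $\Psi(t)-\omega$ are both independent of $\omega$.

There is a bad root only if $-\omega$ lies in the image of the bad set under this function. That image has measure at most $\int_{\text{bad}}|\Psi'|$, and $\omega$ has bounded density. By Cauchy–Schwarz, §C.2 and §C.3,
$$\Pr(\text{some root is bad})\le C\int\mathbb E\big[|\Psi'(t)|\,\mathbb 1_{t\text{ bad}}\big]\,dt\le CJ'\sqrt{\delta'},$$
where $C$ does not depend on $\delta'$ or $J$. Choose $\delta'$ so that this is at most $\delta$.

Every root that is not bad gives a saddle. A saddle therefore exists with probability at least $1-3\delta-o(1)$, and $\delta$ was arbitrary. ∎
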